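# A Tight Limit on Learning from Data that is Almost Hierarchical

Claude

*Autonomous unpublished manuscript*

## Abstract

Malach and Shalev-Shwartz proved that a layer-by-layer algorithm learns images drawn exactly from a deep generative model. We determine how much of this guarantee survives when the data is at distance $\eta$ from the model. For random models in which every patch is allowed, we find the exact exponent of the precision that statistical query algorithms need. With $k$ levels and $d$ patches per class, the cost stays $d^{O(k)}$ up to $\eta=d^{-(k-1)/2}$. Beyond this point, each factor of $\sqrt d$ in $\eta$ costs as much as replacing one more level by a lookup table. While $\eta$ still tends to zero, the required precision reaches that of learning an arbitrary function of the image. The lower bound holds even if all labels are correct and the probability of each image is only multiplied by $1\pm\eta$. The matching algorithm tolerates any perturbation in total variation.

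## 1 Introduction

Hierarchical generative models are among the few settings in which learning many layers is provably possible. Malach and Shalev-Shwartz [1] identified the mechanism: patches of the same semantic class have the same correlation with the label, so clustering these correlations reveals one level after another. Their theorem requires the data to follow the model exactly, while their experiments use data that does not. We ask whether the theorem extends, for their algorithm or any other, to data that is only close to the model.

We answer this for random models with $C$ classes per level, patch size $s$, depth $k$ and $d=C^{s-1}$ patches per class. Let the distance to the model be $\eta=C^{-\alpha/2}$, for a non-integer $\alpha\in(0,(s-1)(k-1))$. Write $\lfloor\alpha\rfloor=(s-1)q+r$ with $0\le r\le s-2$. We prove that the tolerance $\tau$ at which polynomially many statistical queries can learn the label is given by

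$$\tau^{-2}=C^{\,(s-r)s^{k-1-q}+\lfloor\alpha\rfloor+o(1)}.$$

This has three consequences.

- A guarantee of the form $d^{O(k)}$ can be made robust up to $\eta=d^{-(k-1)/2}$.
- At $\eta=d^{-(1-\delta)(k-1)/2}$, for any $\delta\in(0,1)$, the exponent already grows exponentially with the depth.
- At $\eta=C^{-0.49}$, the value of $\tau^{-2}$ is essentially the number of possible images, so the hierarchy gives no gain in precision.

The obstacle is computational. There are at most $C^{kC^s}$ models, so exhaustive search reaches any constant accuracy from $O(kC^s\log C)$ examples, at all of these noise levels.

## 2 Related Work

The relevant work falls into three groups: algorithms for hierarchical models, lower bounds for such models, and general methods for proving hardness.

Following Mossel [2] and [1], Cagnetta et al. [3] introduced the Random Hierarchy Model, in which the rules are drawn at random. We study its maximal case. They observed that the correlation of a patch with the label decays by $d^{-1/2}$ per level, and predicted a sample complexity proportional to $d^k$. Ren et al. [4] proved a bound of $d^{(1+o(1))k}$ for layerwise gradient descent. Korchinski et al. [5] recover the latent classes from correlations inside unlabeled images, which are absent in the maximal case. These guarantees concern data drawn from the model itself.

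For broadcasting on trees, [6, 7] bound the degree of a polynomial that predicts the root. This restricts the form of the predictor, whereas our predictor is arbitrary. The closest lower bound is that of Li and Mossel [8]. They show that hierarchical functions are noise sensitive, and use [9] to deduce superpolynomial statistical query bounds for agnostic learning. That reduction hides the relevant variables among irrelevant ones. In our setting the tree is known, and the learner may be told every rule but one. Our bound also holds with no wrong labels, and its exponent is matched by an algorithm.

We work in the statistical query model of Kearns [10]. The idea of spending noise to erase the low-degree part of a function is taken from [9]. The function that remains is a planted constraint problem, and our Lemma 9 is a version, for balanced partitions, of the concentration bounds of Feldman, Perkins and Vempala [11]. That random sets support distributions with limited independence is due to Austrin and Håstad [12]. We need such distributions on the label classes of a deep model, with nearly constant weights. The sample-wise notion of degree in Theorem 1 comes from [13].

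## 3 Generative Model

### 3.1 Formal Description

Fix $s,k\ge2$, and let $C$ be even and tend to infinity. Put
$$M=C^s,\qquad d=M/C,\qquad N=s^k,\qquad L=N/s.$$
A map into $[C]$ is *balanced* if all its fibres have the same size. A *rule* is a balanced map $g:[C]^s\to[C]$. We write $g*z$ for the result of applying $g$ to each consecutive patch of $z$.

A model consists of independent, uniformly random rules $g_1,\dots,g_k$. Fix $\chi:[C]\to\{\pm1\}$ with mean zero. To generate an example, draw a uniform class $z^k$ and set $y=\chi(z^k)$. Then, for $t=k,\dots,1$, obtain $z^{t-1}$ by replacing each pixel $c$ of $z^t$ with an independent uniform patch from $g_t^{-1}(c)$. The image is $x=z^0\in[C]^N$, and $\mathcal G$ denotes the law of $(x,y)$.

Equivalently, $x$ is uniform and $z^t=g_t*z^{t-1}$. We view the pixels of $z^t$ as the nodes of height $t$ in an $s$-ary tree. We write $y=F_t(z^t)$, and we let $G_t:[C]^{s^t}\to[C]$ map a block of the image to the class that generated it.

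We use three notions of closeness for a distribution $\mathcal P$ on examples.

- It is *$\eta$-close* to $\mathcal G$ if their total variation distance is at most $\eta$.
- It is an *$\eta$-mislabeling* if it flips each label with a probability at most $\eta$, which may depend on the image.
- It is an *$\eta$-reweighting* if $(1-\eta)\mathcal G\le\mathcal P\le(1+\eta)\mathcal G$ pointwise. In this case every label is correct.

The last two are special cases of the first.

A *statistical query* is a function $\phi(x,y)\in[-1,1]$. An oracle of tolerance $\tau$ answers it with any number within $\tau$ of $\mathbb E_{\mathcal P}\phi$. Queries may be adaptive, and simulating one takes about $\tau^{-2}$ examples. Gradient descent on any architecture is such an algorithm, provided that its per-example gradient coordinates lie in $[-1,1]$ and their averages are only guaranteed to accuracy $\tau$.

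Throughout, $h$ is an integer with $0\le h<(s-1)(k-1)$. We write
$$h=(s-1)q+r\quad(0\le r\le s-2),\qquad \ell=s-r,\qquad t_0=k-1-q,\qquad n=n(h)=\ell s^{t_0}.$$
Thus $\ell\ge2$, $t_0\ge1$, and $n$ is the number of pixels in $\ell$ sibling blocks of height $t_0$.

### 3.2 A Binary Tree Example

For $s=2$, the exponent is $n+h=2^{k-h}+h$. With $k=10$ and $\eta=C^{-\alpha/2}$, where $h<\alpha<h+1$, our results give the following values.

| $h$ | 8 | 7 | 6 | 5 | 4 | 3 | 2 | 1 | 0 |
|---|---|---|---|---|---|---|---|---|---|
| $\log_C\tau^{-2}$ | 12 | 15 | 22 | 37 | 68 | 131 | 258 | 513 | 1024 |

## 4 Algorithm

The algorithm alternates label correlations and clustering, as in [1], with two changes. It treats entire blocks of height $t_0$ as atomic symbols, and it correlates the label with $\ell$ siblings jointly.

### 4.1 Estimation

Let $\sigma$ map images to a finite set $\Omega$, with $\sigma(x)$ uniform under $\mathcal G$. Norms of functions are always taken under the uniform probability measure. The procedure $\mathrm{EST}(\sigma)$ returns $\hat T:\Omega\to\mathbb R$ with
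$$\big\|\hat T-\mathbb E_{\mathcal G}[y\mid\sigma]\big\|_1\le2\eta+\tau\sqrt{|\Omega|}.\tag{1}$$

We use the Hadamard estimator of [14]. Pad the vector $a(\omega)=\mathbb E_{\mathcal P}[y\mathbf 1_{\sigma(x)=\omega}]$ with zeros, up to the next power of two. Its inner product with each row of a Hadamard matrix is a statistical query. Inverting the matrix recovers $a$ with Euclidean error at most $\tau$, hence with $\ell_1$ error at most $\tau\sqrt{|\Omega|}$ on $\Omega$. Replacing $\mathcal P$ by $\mathcal G$ changes $a$ by at most $2\eta$ in $\ell_1$. Multiplying the estimate by $|\Omega|$ gives (1).

### 4.2 Clustering

Given $\hat T:\Sigma^\ell\to\mathbb R$, the procedure $\mathrm{CLUSTER}(\hat T)$ views the slices $\hat T(\omega,\cdot)$, for $\omega\in\Sigma$, as points of $L^1$. It runs a polynomial-time constant-factor approximation algorithm for metric $C$-median [15]. It then moves as few points as possible to make the $C$ clusters equal in size. The output is a balanced map $\Sigma\to[C]$.

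### 4.3 Complete Algorithm

**Algorithm 1.**

1. Let $\sigma_{t_0}$ be the identity on blocks of height $t_0$.
2. For $t=t_0,\dots,k-1$:
   - Let $\hat T_t=\mathrm{EST}\big(x\mapsto(\sigma_t(x_1),\dots,\sigma_t(x_\ell))\big)$, where $x_1,\dots,x_\ell$ are the first $\ell$ blocks of height $t$.
   - Let $\hat G_t=\mathrm{CLUSTER}(\hat T_t)\circ\sigma_t$.
   - Let $\sigma_{t+1}$ map a block of height $t+1$ to the $s$ values of $\hat G_t$ on its sub-blocks.
3. Return $\operatorname{sign}(\mathrm{EST}(\sigma_k))\circ\sigma_k$.

The algorithm makes $O(C^n)$ queries and runs in time $C^{O(n)}$.

## 5 Theoretical Analysis

We first check that the guarantee of [1] covers the unperturbed model. We then state the lower bound, and finally show that Algorithm 1 attains it.

Constants may depend on $s,k,\alpha,\epsilon$. We write $A\lesssim B$ for $A\le B(\log C)^{O(1)}$. "With high probability" means with probability $1-o(1)$.

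### 5.1 Assumptions

For each class $c$ of a latent level, [1] defines the mean image $v_c=(-\mathbb E[y\mathbf 1_{z^t_i=c}])_i$, and assumes that these vectors are linearly independent. Taken literally this never holds, since $\sum_cv_c=0$ for a balanced label. Their proof, however, uses only that the smallest norm $\lambda$ and the smallest pairwise angle $\theta$ are positive. Their bounds are polynomial in $d$, $1/\lambda$ and $1/\theta$.

To apply their analysis, merge the top classes that share a label. The two merged classes have $M/2$ patches each, which only changes the value of $d$ used at that level.

**Lemma 1.** *If $s\ge6$, then with high probability $\lambda\ge d^{-k}$ and $\theta\ge d^{-2k}/N$.*

Our two theorems hold for every $s\ge2$. They do require that every patch is allowed. We make no hardness claim for sparser models, where unlabeled images are informative.

### 5.2 Lower Bound

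Let $\mathcal U$ be the distribution of a uniform image with an independent uniform label.

**Theorem 1.** *Fix $0<\alpha<h+1$ and $\epsilon\in(0,1]$. Let $\eta=C^{-\alpha/2}$ and $\kappa=\epsilon/(4L)$. One can assign to each model an $\eta$-reweighting $\mathcal P$ so that the following hold.*

1. *Consider any learner that makes at most $\exp(C^\kappa)$ queries of tolerance $\tau\ge C^{-(n+h-\epsilon)/2}$. There is a valid oracle under which its error on $\mathcal G$ is at least $1/2-o(1)$, with high probability over the model and the learner's coins. This holds even if the learner is given $g_2,\dots,g_k$.*

2. *Let $m\le C^{n/2+h-\epsilon}$. With high probability over $g_2,\dots,g_k$, every statistic $T$ of $m$ examples that is a sum of functions of at most $C^\kappa$ examples each satisfies*
$$\big|\mathbb E_{g_1}\mathbb E_{\mathcal P^m}T-\mathbb E_{\mathcal U^m}T\big|\le o(1)\sqrt{\operatorname{Var}_{\mathcal U^m}T}.$$

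*The same is true with $\eta$-mislabelings in place of $\eta$-reweightings.*

Part 2 shows that low-degree tests, which see the examples directly, can at best halve the exponent. We claim tightness only for part 1.

The proof is in Appendix B, and we outline it here. Let $\mathbb E_i$ average over coordinate $i$. The Efron–Stein components of a function $F$ are
$$F^{=S}=\prod_{i\in S}(I-\mathbb E_i)\prod_{i\notin S}\mathbb E_i\,F.$$
They are orthogonal, sum to $F$, and satisfy $\|F^{=S}\|_\infty\le2^{|S|}\|F\|_\infty$.

Let $S$ be a nonempty set of nodes of height $t$. A *gap* of $S$ is a node whose subtree avoids $S$, whose parent's subtree meets $S$, and whose height is at least $t$. The number of gaps, denoted $\operatorname{gap}(S)$, controls the size of a component.

**Lemma 2.** *With high probability, $\|F_t^{=S}\|_\infty\lesssim C^{-\operatorname{gap}(S)/2}$ for all $1\le t<k$ and all nonempty $S$.*

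A perturbation of size $\eta$ is therefore large enough to cancel components with more than $h$ gaps. Every nonempty set covering fewer than $n$ pixels has that many gaps. After the cancellation, a query can detect $g_1$ only by correlating the label with at least $n/s$ patches, and each patch costs a factor $M^{-1/2}$. Together with the component size $C^{-h/2}$, this gives $C^{-(n+h)/2}$.

### 5.3 Matching Upper Bound

**Theorem 2.** *Fix $\alpha>h$ and $\epsilon>0$, and let $\eta=C^{-\alpha/2}$. With high probability over the model, the following holds for every $\mathcal P$ that is $\eta$-close to $\mathcal G$. Given any oracle of tolerance $\tau\le C^{-(n+h+\epsilon)/2}$, Algorithm 1 returns a classifier with error $C^{-\Omega(1)}$ on $\mathcal G$.*

The proof is in Appendix C. Its main point is that a clustering error at one level perturbs the next level only in proportion to the signal. Such errors may therefore be much larger than $\eta$ without causing harm.

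For $h<\alpha<h+1$, the two theorems give the formula in the introduction. They also locate the limit of a $d^{O(k)}$ guarantee.

**Corollary 1.** *At $\eta=d^{-(k-1)/2}$, a tolerance with $\tau^{-2}=C^{1+\epsilon}d^{k+1}$ suffices. At $\eta=d^{-(1-\delta)(k-1)/2}$, for fixed $\delta\in(0,1)$, achieving a constant advantage with polynomially many queries requires $\tau^{-2}\ge d^{\,s^{\delta(k-1)}}$.*

**Proof.** For the first claim take $h=(s-1)(k-1)-1$, so that $n=2s$. For the second take $h=\lfloor(1-\delta)(s-1)(k-1)\rfloor$ and $\epsilon=1$. Convexity gives $s-r\ge s^{1-r/(s-1)}$. Hence $n\ge s^{1+\delta(k-1)}$, and $n-1\ge(s-1)s^{\delta(k-1)}$. ∎

## Appendix A: Properties of Random Rules

An event is *overwhelming* if it fails with probability $C^{-\omega(1)}$. Since $s$ and $k$ are fixed, there are polynomially many images, and we can take union bounds of overwhelming events over all of them.

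We start with two facts about a single random rule $g$.

**Lemma 3.** *Let $C\ge8$. An event determined by the values of $g$ on at most $4d$ fixed patches has probability at most $256$ times its probability under independent uniform values.*

**Proof.** We may assume there are exactly $Cb$ patches, where $b=4d/C$. An assignment that uses class $c$ exactly $b_c$ times has probability $\prod_c(d)_{b_c}/(M)_{Cb}$, in falling factorial notation. The numerator is largest when all $b_c=b$. The denominator is at least $\prod_{i=0}^{b-1}(C(d-i-1))^C$. By telescoping, the probability is at most
$$C^{-Cb}\Big(\frac d{d-b}\Big)^C=C^{-Cb}(1-4/C)^{-C}\le256\,C^{-Cb}.\qquad∎$$

For $a\in\mathbb R^{[C]^s}$, define $g_\#a\in\mathbb R^C$ by $g_\#a(c)=\sum_{w\in g^{-1}(c)}a(w)$. We write $\|\cdot\|_{\ell_2}$ for the unnormalized Euclidean norm.

**Lemma 4.** *Fix a set $W$ of $C$ patches and a vector $a$ with $\sum_wa(w)=0$. With overwhelming probability:*

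1. *$g$ takes each value at most $\log^2C$ times on $W$;*
2. *$\|g_\#a\|_{\ell_2}\lesssim\|a\|_{\ell_2}$;*
3. *$\big|\sum_wa(w)\chi(g(w))\big|\lesssim\|a\|_{\ell_2}$.*

**Proof.** The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement [16, Theorem 4]. So Bernstein's inequality applies to sums over the uniform $d$-subset $g^{-1}(c)$. Part 1 follows because $|g^{-1}(c)\cap W|$ has mean $1$.

For part 2, normalize so that $\|a\|_{\ell_2}=1$. Split $a=a'+a''$, where $a'$ keeps the $C$ entries of largest magnitude. Part 1 and Cauchy–Schwarz give $\|g_\#a'\|_{\ell_2}\le\log C$.

The entries of $a''$ have magnitude at most $C^{-1/2}$. The mean of $g_\#a''(c)$ is $-\frac1C\sum_wa'(w)$, which has magnitude at most $C^{-1/2}$. Its variance under sampling with replacement is at most $d/M=1/C$. Bernstein's inequality gives $|g_\#a''(c)|\le2C^{-1/2}\log^2C$ for all $c$, which proves part 2.

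The sum in part 3 is twice the sum of $a$ over a uniform half of the patches. The latter has mean zero, terms bounded by $1$, and variance $1/2$ under sampling with replacement. Bernstein's inequality applies again. ∎

**Proof of Lemma 2.** Fix $t$, $S$ and an argument $z$. Let $\mathbf u=(1/C,\dots,1/C)$. Give each node $i$ of height $t$ the vector $e_{z_i}-\mathbf u$ if $i\in S$, and $\mathbf u$ otherwise. Give each node of height $t'>t$ the vector $(g_{t'})_\#a$, where $a$ is the tensor product of its children's vectors. By the definition of the components,
$$F_t^{=S}(z)=\sum_wa(w)\chi(g_k(w)),$$
where $a$ is the tensor product at the root.

A node of $S$ carries a vector of norm at most $1$. A gap carries $\mathbf u$, because the rules are balanced, and $\|\mathbf u\|_{\ell_2}=C^{-1/2}$. At each proper ancestor of a node of $S$, the tensor $a$ sums to zero and depends only on lower rules. Lemma 4 therefore applies there.

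Norms multiply under tensor products, and the tree has a constant number of nodes. Hence $|F_t^{=S}(z)|\lesssim C^{-\operatorname{gap}(S)/2}$ with overwhelming probability. A union bound finishes the proof. ∎

We have $F_t^{=\emptyset}=0$, and every other proper subset $S$ has a gap. Lemma 2 thus gives
$$\|\mathbb E_iF_t\|_\infty\lesssim C^{-1/2}\quad\text{for all }i\text{ and }1\le t\le k.\tag{2}$$
For $t=k$, the left side is zero.

From now on, let $f=F_1:[C]^L\to\{\pm1\}$. The next lemma allows us to cancel correlations without changing labels.

**Lemma 5.** *With high probability, for all $i,j\in[L]$, the operator $b\mapsto\mathbb E_i(f\,\mathbb E_jb)$ has norm $\lesssim C^{-1/4}$ on $L^2$.*

**Proof.** For $i=j$, use (2). For $i\ne j$, fix all other coordinates. It suffices to show that the $C\times C$ matrix $f(z_i,z_j)$ has spectral norm $\lesssim C^{3/4}$.

Let $t$ be the height of the lowest common ancestor of $i$ and $j$. Then
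$$f(z_i,z_j)=V(\beta(z_i),\beta'(z_j)),\qquad V(c,c')=\psi\big(g_t(\dots,c,\dots,c',\dots)\big).$$
Here $\psi$ is a restriction of $F_t$ to one coordinate, and $\beta,\beta'$ are compositions of one-coordinate restrictions of $g_2,\dots,g_{t-1}$. By part 1 of Lemma 4, all fibres of $\beta$ and $\beta'$ have size $\lesssim1$. So it is enough to bound $\|V\|$.

Condition on the rules above height $t$. There are polynomially many choices of $\psi$ and of the fixed arguments of $g_t$. Each $\psi$ is $\pm1$-valued, and $|\mathbb E\psi|\lesssim C^{-1/2}$ by (2).

Two distinct rows of $V$ involve $2C\le4d$ patches. By Lemma 3 and Hoeffding's inequality, their inner product has magnitude $\lesssim\sqrt C$ with overwhelming probability. Every row of $VV^\top$ then has absolute sum $\lesssim C^{3/2}$, so $\|V\|\lesssim C^{3/4}$. ∎

We also need the surviving correlations to distinguish the classes. For $t_0\le t<k$, define
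$$A_t(c_1,\dots,c_\ell)=\mathbb E[y\mid z^t_1=c_1,\dots,z^t_\ell=c_\ell],\qquad\rho_t=d^{-(k-1-t)/2}C^{-r/2}.$$
Note that $\rho_t\ge\rho_{t_0}=C^{-h/2}$.

**Lemma 6.** *With high probability, for all $t_0\le t<k$ and all $c\ne c'$,*
$$\|A_t\|_\infty\lesssim\rho_t\qquad\text{and}\qquad\|A_t(c,\cdot)-A_t(c',\cdot)\|_1\gtrsim\rho_t.$$

**Proof.** Every nonempty subset of the first $\ell$ nodes of height $t$ has at least $(s-1)(k-1-t)+r$ gaps. The first bound follows from Lemma 2.

Let $\mu_t(c)=\mathbb E[y\mid z_1^t=c]$. This function has mean zero and depends only on the rules above height $t$. We claim that
$$d^{-(k-t)/2}\lesssim\|\mu_t\|_2\le\|\mu_t\|_\infty\lesssim d^{-(k-t)/2}\qquad(1\le t\le k).\tag{3}$$
For $\mu_k=\chi$ this is clear. For $t<k$ the upper bound is Lemma 2, and we prove the lower bound by downward induction.

Condition on $\mu_{t+1}$ satisfying (3). The value $\mu_t(c)$ averages $\mu_{t+1}\circ g_{t+1}$ over $d$ patches. If the values of $g_{t+1}$ were independent, the Berry–Esseen theorem would place its law within Kolmogorov distance $\lesssim d^{-1/2}$ of $\mathcal N(0,\|\mu_{t+1}\|_2^2/d)$. By Lemma 3,
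$$\Pr\Big[|\mu_t(c)|\le\frac{\|\mu_{t+1}\|_2}{\sqrt d\,\log C}\Big]=o(1).$$
By Markov's inequality, with high probability at least half of the classes exceed this threshold. This proves (3).

Now fix $c\ne c'$, and let $X_b=A_t(c,b)-A_t(c',b)$ for $b\in[C]^{\ell-1}$. These variables involve $2d$ values of $g_{t+1}$, which we may treat as independent by Lemma 3.

The $X_b$ are then independent. Each is an average of $C^r$ independent centered terms, with variance $2\|\mu_{t+1}\|_2^2$ and magnitude at most $2\|\mu_{t+1}\|_\infty$. By (3), $\mathbb EX_b^2\gtrsim\rho_t^2$ and $\mathbb EX_b^4\lesssim\rho_t^4$. The Paley–Zygmund inequality gives $|X_b|\gtrsim\rho_t$ with probability $\gtrsim1$.

There are at least $C$ values of $b$. By Chernoff's bound, the average of the $|X_b|$ is $\gtrsim\rho_t$ with overwhelming probability. Take a union bound over $t,c,c'$. ∎

**Proof of Lemma 1.** The two merged top classes have mean images $\pm1/2$. For $1\le t<k$, let $\mu_t'(c)=\mathbb E[y\mid z_2^t=c]$. For $c\ne c'$, consider the determinant
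$$\mu_t(c)\mu'_t(c')-\mu_t(c')\mu'_t(c).$$
Given $\mu_{t+1}$, it involves at most $4d$ values of $g_{t+1}$, so Lemma 3 lets us take these to be independent. By (3) and Berry–Esseen, $\mu_t'(c')=0$ has probability $\lesssim d^{-1/2}$.

Condition on all these values except at the $d(1-2/C)$ patches whose first pixel is $c$ and whose second pixel is outside $\{c,c'\}$. Only $\mu_t(c)$ remains random. If $\mu_t'(c')\ne0$, Berry–Esseen shows that the determinant vanishes with probability $\lesssim d^{-1/2}$.

For $s\ge6$ we have $C^2d^{-1/2}\le C^{-1/2}$, so with high probability none of these determinants vanishes. Each is $C^2$ times a $2\times2$ minor of $(v_c,v_{c'})$. The entries of $v_c$ are integer multiples of $1/(Cd^{k-1})\ge d^{-k}$, and its Euclidean norm is at most $\sqrt N$. Hence every $v_c$ has norm at least $d^{-k}$, and the sine of every angle is at least $d^{-2k}/N$. ∎

## Appendix B: Proof of Theorem 1

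Fix $g_2,\dots,g_k$ satisfying Lemmas 2 and 5. This leaves $g_1$ uniformly random. For all other choices of these rules, put $\mathcal P=\mathcal G$. Sets $S\subseteq[L]$ now consist of nodes of height $1$, so $S$ covers $s|S|$ pixels.

**Lemma 7.** *Let $S\ne\emptyset$ and $j(S)=\min(\operatorname{gap}(S),h)$.*

1. *If $s|S|<n$, then $\operatorname{gap}(S)\ge h+1$.*
2. *If $s|S|\ge n$, then $s|S|\ge n+2(h-j(S))$.*

**Proof.** The subtrees of the gaps partition the uncovered pixels. So the uncovered fraction is a sum of $\operatorname{gap}(S)$ negative powers of $s$, and it is less than $1$. Carrying only reduces the number of terms, so its base-$s$ digit sum is at most $\operatorname{gap}(S)$.

The largest number below $1$ with digit sum at most $h$ has $q$ digits equal to $s-1$, followed by the digit $r$. It equals $1-n(h)/N$. This proves part 1.

Part 2 is immediate if $j(S)=h$. Otherwise, the same argument with $j(S)$ in place of $h$ gives $s|S|\ge n(j(S))$. The numbers $n(0)>n(1)>\dots>n(h)$ are multiples of $s\ge2$, so $n(j(S))\ge n+2(h-j(S))$. ∎

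Let $\Pi F=\sum_{s|S|<n}F^{=S}$, where the sum includes the empty set. Lemmas 2 and 7 give
$$\|\Pi f\|_\infty\lesssim C^{-(h+1)/2},\qquad\text{and so}\qquad\|\Pi f\|_\infty=o(\eta).\tag{4}$$

**Lemma 8.** *For each of the two kinds of perturbation, there are functions $u,H:[C]^L\to\mathbb R$, not depending on $g_1$, such that*
$$R_{g_1}(x,y)=1+u(g_1*x)+yH(g_1*x)$$
*is the density with respect to $\mathcal U$ of an $\eta$-perturbation of that kind. Moreover, $\Pi u=\Pi H=0$, and for every nonempty $S$,*
$$\|u^{=S}\|_\infty+\|H^{=S}\|_\infty\lesssim C^{-j(S)/2}.$$

**Proof.** For a mislabeling, take $u=0$ and $H=(1-\eta)(f-\Pi f)$. The flip probability is
$$\frac{1-fH}2=\frac{\eta+(1-\eta)f\,\Pi f}2,$$
which lies in $[0,\eta]$ by (4). The bound on the components is Lemma 2.

For a reweighting, define the operator $Bb=\Pi(f\,\Pi b)$. Since $n\le N$, the projection $\Pi$ is a fixed linear combination of conditional expectations, each of which averages over at least one coordinate. Hence $\|B\|_{\infty\to\infty}=O(1)$, and Lemma 5 gives $\|B\|_{2\to2}\le C^{-1/5}$ for large $C$.

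For $i<5L$, we have $\|B^i\|_{\infty\to\infty}=O(1)$. For $i\ge5L$,
$$\|B^i\|_{\infty\to\infty}\le C^{L/2}\|B\|_{2\to2}^i\le C^{-i/10}.$$
Therefore the series
$$b=-\sum_{i\ge0}B^{2i}\,\Pi f$$
converges, with $\|b\|_\infty=O(\|\Pi f\|_\infty)$. It satisfies $\Pi b=b$ and $(I-B^2)b=-\Pi f$.

Set $u=fb-Bb$ and $H=(1+u)f$. Then $\Pi u=0$. Since $f^2=1$,
$$\Pi H=\Pi f+b-B^2b=0.$$
Also $\mathbb Eu=0$ and $\|u\|_\infty=O(\|\Pi f\|_\infty)\le\eta$. The density of $\mathcal G$ is $1+yf$, and $R_{g_1}=(1+u)(1+yf)$, so this is an $\eta$-reweighting. The components of $u$ and $uf$ are bounded using (4), and those of $f$ using Lemma 2. ∎

It remains to show that a random first rule hides components that involve many patches.

**Lemma 9.** *Fix $J:[C]^L\to\mathbb R$ with $J=J^{=S}$ for some $S\ne\emptyset$, and fix $\phi:[C]^N\to\mathbb R$. Let $p\ge2$ be even, with $4p|S|\le\sqrt M$. For a random rule $g$, the variable $X=\mathbb E_x[\phi(x)J(g*x)]$ satisfies*
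$$(\mathbb E_gX^p)^{1/p}\le2\|\phi\|_\infty\|J\|_\infty\Big(\frac{4p|S|}{\sqrt M}\Big)^{|S|}.$$

**Proof.** Normalize both sup norms to $1$, and put $\nu=p|S|$.

We use the following collision bound. Among $a\le\sqrt M$ independent uniform elements of $[M]$, the probability that at least $j$ entries are non-unique is at most $(a^2/M)^{j/2}$. Indeed, at least $\lceil j/2\rceil$ entries must repeat an earlier entry, and we take a union bound over their positions.

Write $g=g_0\circ\pi$, where $g_0$ is a fixed rule and $\pi$ is a uniform permutation of the patches. With independent uniform images $x^1,\dots,x^p$,
$$\mathbb E_gX^p\le\mathbb E_{x^1,\dots,x^p}\Big|\mathbb E_\pi\prod_{i=1}^pJ(g*x^i)\Big|.$$

Fix the images. Suppose that their $\nu$ patches in the positions of $S$ take $a$ distinct values, and let $U\subseteq[a]$ index the values that occur exactly once. The product is a function $\Psi(b)$ of the images $b=(b_1,\dots,b_a)$ of these values under $\pi$. The same formula defines $\Psi$ on all of $[M]^a$. It is bounded by $1$, and has mean zero in each coordinate of $U$.

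Now let $b$ be uniform in $[M]^a$, and let $D(b)$ indicate that its entries are distinct. Then $\mathbb E_\pi\Psi=\mathbb E[\Psi D]/\mathbb ED$, and $\mathbb ED\ge1/2$. Take independent copies $b_i'$ for $i\in U$, and let $b^W$ be $b$ with the coordinates in $W$ replaced by their copies. We have
$$\mathbb E[\Psi D]=\mathbb E\Big[\Psi(b)\sum_{W\subseteq U}(-1)^{|W|}D(b^W)\Big],$$
because every term with $W\ne\emptyset$ has expectation zero.

Suppose that, for some $i\in U$, both $b_i$ and $b_i'$ are unique in the list $(b,b')$. Toggling $i$ in $W$ then shows that the alternating sum vanishes. Otherwise, at least $|U|$ entries of this list are non-unique, and the list has length at most $2\nu$. Therefore
$$|\mathbb E_\pi\Psi|\le2\cdot2^{|U|}(4\nu^2/M)^{|U|/2}.$$

Over the choice of the images, $|U|=j$ has probability at most $(\nu^2/M)^{(\nu-j)/2}$. Summing over $j$,
$$\mathbb E_gX^p\le2(\nu^2/M)^{\nu/2}\sum_{j=0}^\nu4^j\le3(4\nu/\sqrt M)^\nu.$$
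Taking $p$-th roots proves the lemma. ∎

**Proof of Theorem 1.** Take $\mathcal P$ from Lemma 8. Let $p$ be the least even integer that is at least $C^\kappa$. Then $p^L=O(C^{\epsilon/4})$, and Lemma 9 applies for large $C$.

*Part 1.* Write a fixed query as $\phi(x,y)=\phi_0(x)+y\phi_1(x)$, where $|\phi_0|,|\phi_1|\le1$. Then
$$Y:=\mathbb E_{\mathcal P}\phi-\mathbb E_{\mathcal U}\phi=\mathbb E_x\big[\phi_0(x)u(g_1*x)+\phi_1(x)H(g_1*x)\big].$$
Expand $u$ and $H$ into components. Lemmas 8, 9 and 7 give
$$(\mathbb E_{g_1}Y^p)^{1/p}\lesssim p^L\sum_{s|S|\ge n}C^{-(j(S)+s|S|)/2}\lesssim C^{\epsilon/4-(n+h)/2}.$$
Let $\tau_0=C^{-(n+h-\epsilon)/2}$. By Markov's inequality, $\Pr[|Y|>\tau_0]\le e^{-2p}$ for large $C$.

Fix the learner's coins, and run it with the answers $\mathbb E_{\mathcal U}\phi$. Its queries and its output $\hat y$ do not depend on $g_1$. Add $y\hat y(x)$ to the list of queries. With probability at least $1-(e^p+1)e^{-2p}$, every query on the list has $|Y|\le\tau_0$.

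Consider the oracle that returns $\mathbb E_{\mathcal U}\phi$ whenever this is valid, and the true value otherwise. On the above event, it reproduces this run, and $|\mathbb E_{\mathcal P}[y\hat y(x)]|\le\tau_0$. The error on $\mathcal G$ is then at least $1/2-\tau_0/2-\eta$.

*Part 2.* Let $g,g'$ be independent random rules, and put $Z=\mathbb E_{\mathcal U}[(R_g-1)(R_{g'}-1)]$. Balanced rules preserve the orthogonality of components with different $S$, so
$$Z=\sum_{s|S|\ge n}\mathbb E_x\big[u^{=S}(g*x)\,u^{=S}(g'*x)+H^{=S}(g*x)\,H^{=S}(g'*x)\big].$$
Condition on $g'$ and apply Lemma 9 to each term. With Lemmas 8 and 7, this gives
$$\zeta:=(\mathbb EZ^p)^{1/p}\lesssim p^L\sum_{s|S|\ge n}C^{-j(S)-s|S|/2}\lesssim C^{\epsilon/4-n/2-h}.$$
In particular, $m\zeta=o(1)$.

The likelihood ratio of the sample with respect to $\mathcal U^m$ is $\mathbb E_g\prod_{i\le m}R_g(x^i,y^i)$. Its Efron–Stein component on a set $W$ of examples is $\mathbb E_g\prod_{i\in W}(R_g(x^i,y^i)-1)$, whose squared norm is $\mathbb EZ^{|W|}$. The statistic $T$ has no component on more than $p$ examples. By Cauchy–Schwarz, the squared difference of its two means is at most
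$$\operatorname{Var}_{\mathcal U^m}(T)\sum_{j=1}^p\binom mj\mathbb EZ^j\le\operatorname{Var}_{\mathcal U^m}(T)\sum_{j\ge1}(m\zeta)^j=o(1)\operatorname{Var}_{\mathcal U^m}(T).\qquad∎$$

## Appendix C: Proof of Theorem 2

We first record a standard stability property of the clustering step.

**Lemma 10.** *Let $\gamma:\Sigma\to[C]$ be balanced. Let $a_1,\dots,a_C\in L^1$ have pairwise distances at least $\Delta$, and suppose that $\mathbb E_\omega\|\hat T(\omega,\cdot)-a_{\gamma(\omega)}\|_1\le\xi$. Then, up to a permutation of $[C]$, $\mathrm{CLUSTER}(\hat T)$ differs from $\gamma$ on an $O(\xi/\Delta)$ fraction of $\Sigma$.*

**Proof.** Choosing in each class the slice nearest to $a_c$ gives a $C$-median solution of average cost at most $2\xi$. So the centre that the algorithm assigns to $\omega$ is at average distance $O(\xi)$ from $a_{\gamma(\omega)}$. Call $\omega$ *good* if this distance is less than $\Delta/2$. The fraction $\beta$ of points that are not good is $O(\xi/\Delta)$.

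Good points in the same cluster have the same class. At most $\beta C$ classes contain no good point. Since there are at most $C$ clusters, at most $\beta C$ classes have good points in more than one cluster. The good points of the remaining classes match classes to clusters injectively, so the error is at most $2\beta$.

The distribution of cluster sizes is then within total variation $2\beta$ of uniform. Balancing therefore moves at most a further $2\beta$ fraction of the points. ∎

**Proof of Theorem 2.** Assume the conclusion of Lemma 6. For $t_0\le t<k$, let $e_t$ be the fraction of blocks on which $\hat G_t$ and $G_t$ differ, minimized over permutations of the classes. Put $e_{t_0-1}=0$. Every $\hat G_t$ is balanced, so every $\sigma_t$ is uniform on its range $\Sigma_t$.

For each $t_0\le t\le k$, there is a balanced map $\gamma_t:\Sigma_t\to[C]$ with
$$\Pr[\gamma_t\circ\sigma_t\ne G_t]\le se_{t-1}.\tag{5}$$
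For $t=t_0$, take $\gamma_t=G_t$. For $t>t_0$, undo the permutation of the previous level in each coordinate and apply $g_t$.

Let $t<k$. Under $\mathcal G$, the conditional mean of $y$ given the first $\ell$ blocks of height $t$ is $A_t$ evaluated at their classes. We also have $|\Sigma_t|^\ell\le C^n$. Conditional expectation contracts $L^1$, so (1) and (5) give
$$\big\|\hat T_t-A_t(\gamma_t(\cdot),\dots,\gamma_t(\cdot))\big\|_1\le2\eta+\tau C^{n/2}+2\ell s\,e_{t-1}\|A_t\|_\infty.$$

Since $\gamma_t$ is balanced, Lemma 6 shows that the functions $a_c=A_t(c,\gamma_t(\cdot),\dots,\gamma_t(\cdot))$ have pairwise distances $\gtrsim\rho_t$. The same lemma gives $\|A_t\|_\infty\lesssim\rho_t$. By Lemma 10, (5) and $\rho_t\ge C^{-h/2}$,
$$e_t\lesssim e_{t-1}+\frac{\eta+\tau C^{n/2}}{\rho_t}\le e_{t-1}+C^{-(\alpha-h)/2}+C^{-\epsilon/2}.$$
There are fewer than $k$ steps, so $e_{k-1}=C^{-\Omega(1)}$.

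In the last step, (1) and (5) give
$$\|\mathrm{EST}(\sigma_k)-\chi\circ\gamma_k\|_1\le2\eta+\tau\sqrt M+2se_{k-1}=C^{-\Omega(1)}.$$
Wherever the signs of these two functions differ, their difference has magnitude at least $1$. Moreover, $\chi(\gamma_k(\sigma_k(x)))$ differs from $y$ with probability at most $se_{k-1}$. The returned classifier therefore has error $C^{-\Omega(1)}$. ∎
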